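# A Little Luck Is Enough: Winner-Take-All Recovery of Deep ReLU Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Jiang, Gong and Morcos conjectured how an over-parameterized deep ReLU student learns a teacher whose nodes rarely fire together: in every layer, the nodes that start close to the teacher converge to it, and the others are disconnected. We prove this behavior for wide Gaussian teachers of any fixed depth, without requiring any node to start close. An arbitrarily small positive correlation with the teacher's weights suffices, provided the firing rate is below a constant that does not depend on the width. All layers are trained together by minibatch SGD with BatchNorm and a spectral cap. The number of steps is independent of the width, and the number of samples is linear in it. Layers are recovered from the bottom up, and an explicit greedy rule names the winning nodes. With no initial correlation, the same algorithm fails in any bounded number of steps.

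## 1 Introduction

The hidden nodes of a deep network receive no direct supervision. Can gradient descent still find the nodes of the network that produced the labels? How much must the initialization know? When several student nodes compete for one teacher node, which one wins?

Tian et al. [1] proposed that luck decides. They derived matrix equations for deep teacher-student training by assuming that certain expectations factorize. They analyzed these equations for one layer and for two-layer networks, when the overlap between the $m$ teacher nodes is at most of order $1/m$. The multi-layer case was left as a conjecture [1, Sec. 3.4].

Later work has covered parts of this picture. Small per-sample gradients force the lowest layer of a deep student to specialize [2]. For two-layer networks there are local convergence theorems [3], and a greedy selection of winners for activations of high information exponent [4]. Several guarantees for deeper networks use quadratic activations [5] or layerwise training [6, 7]. When the width is proportional to the input dimension, statistical physics describes two-layer dynamics [8], and predicts that Bayes-optimal deep students specialize from shallow to deep layers [9].

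We prove the conjectured behavior in this proportional regime, with no factorization assumption. To our knowledge, it is the first proof that end-to-end training recovers every layer of a deep, fully connected ReLU teacher from weights nearly orthogonal to the teacher's.

**Weak luck suffices.** Lucky nodes may start at any fixed angle below $90^\circ$ from the teacher. If nodes fire rarely enough, SGD recovers all layers to any prescribed accuracy from $O(m)$ samples (Theorem 2).

**Winner-take-all.** One student node takes over each teacher node. The losers barely move, and their weights into the winners and into the output vanish. The winners of a layer are the nodes with the luckiest connections to the winners below.

**Bottom-up order.** All layers share one learning rate, yet each is learned before the hidden layers above it have moved appreciably.

**Some luck is needed.** A student initialized independently of the teacher keeps a loss bounded away from zero on this time scale (Theorem 3). The luck in Theorem 2 is therefore a hypothesis. We do not prove recovery from an independent initialization.

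## 2 Mathematical Framework

**Notation.** Matrices consist of $m\times m$ blocks, indexed by superscripts. For hidden weights, $W^\alpha$ is a row of blocks. We write $\|A\|$ for the operator norm, $\|A\|_1$ for the nuclear norm divided by $m$, and
$$\tau(A)=\tfrac1m\operatorname{tr}A,\qquad \langle A,A'\rangle=\tau(AA'^T),\qquad \|A\|_2=\langle A,A\rangle^{1/2}.$$
Gradients are taken with respect to $\langle\cdot,\cdot\rangle$.

**Networks.** The input is $x\sim N(0,I_m)$. The teacher has $D$ hidden layers of width $m$, and the student has $D$ hidden layers of width $km$. Both have $m$ outputs. The student $\theta=(W_1,\dots,W_D,V)$ outputs $Vh_D$, where
$$h_0=x,\qquad h_l=\phi(\mathrm{BN}(W_lh_{l-1})),\qquad \phi(z)=\frac{\max(z-b,0)-\mu}{s}.$$
The teacher does the same with weights $W_l^*,V^*$ and activations $h_l^*$. The BatchNorm bias is fixed at $-b$. The constants $\mu,s$ give $\phi(Z)$ mean zero and variance one for $Z\sim N(0,1)$.

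For standard Gaussians with correlation $\rho$, put
$$K(\rho)=\mathbb E\,\phi(Z)\phi(Z')=a\rho+\kappa(\rho),\qquad a=K'(0)\in(0,1).$$
By the Hermite expansion, $K$ has nonnegative Taylor coefficients, $K(1)=1$, and $\kappa(0)=\kappa'(0)=0$.

At each node, BN subtracts the mean and divides by the larger of the standard deviation and $\nu=\sqrt{1-a}/4$. The teacher uses population statistics. The student uses minibatch statistics in training and population statistics at test time.

**Objective.** The loss is $J(\theta)=\frac1{2m}\mathbb E|Vh_D-V^*h_D^*|^2$. Let $J_B$ be its version on a fresh batch of $B$ inputs. We run
$$\theta^{t+1}=\Pi\big(\theta^t-\eta\nabla J_B(\theta^t)\big),\tag{1}$$
where $\Pi$ caps the singular values of each weight matrix at $M$. Backpropagation passes through the batch statistics.

We first need a description of (1) in terms of the weights alone. Let $\mathcal K$ replace each block $A$ of a matrix by $aA+\kappa(\tau(A))I$. Starting from $L_0=L_0^*=L_0^{**}=I$, define
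$$\begin{aligned}
S_l&=\hat W_lL_{l-1}\hat W_l^T,& S_l^*&=\hat W_lL^*_{l-1}\hat W_l^{*T},& S_l^{**}&=\hat W_l^*L^{**}_{l-1}\hat W_l^{*T},\\
L_l&=\mathcal K(S_l),&L_l^*&=\mathcal K(S_l^*),&L_l^{**}&=\mathcal K(S_l^{**}).
\end{aligned}\tag{2}$$
Here $\hat W_l^\alpha=W_l^\alpha/\varsigma_l^\alpha$ and $\hat W_l^*=W_l^*/\varsigma_l^*$. The positive *normalizers* $\varsigma$ are chosen so that $\tau(S_l^{\alpha\alpha})=\tau(S_l^{**})=1$. Put $\rho_l^\alpha=\tau(S_l^{*\alpha})$ and
$$\bar J=\tfrac12\tau(VL_DV^T)-\tau(VL_D^*V^{*T})+\tfrac12\tau(V^*L_D^{**}V^{*T}).$$
The joint matrix $\begin{pmatrix}L_l&L_l^*\\L_l^{*T}&L_l^{**}\end{pmatrix}$ is positive semidefinite, by induction and the Schur product theorem. Hence $\bar J\ge0$, and all arguments of $\kappa$ lie in $[-1,1]$.

A *hidden rotation* $R=(R_1,\dots,R_D)\in O(m)^D$ maps every block $A$ of $W_l$ and $W_l^*$ to $R_lAR_{l-1}^T$, with $R_0=I$. It maps every block $A$ of $V$ and $V^*$ to $AR_D^T$. It changes the networks but preserves $\bar J$.

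**Theorem 1 (Closed dynamics).** *Fix $D,k,b,\eta,T,M$. Suppose the joint law of the teacher and $\theta^0$ is invariant under hidden rotations. Let $\bar\theta^t$ follow (1) from $\theta^0$, with $\bar J$ in place of $J_B$. Suppose that, with probability tending to one, the teacher and initial weights have norm at most $M$, and all normalizers at $\bar\theta^0,\dots,\bar\theta^T$ are at least $2\nu$.*

*If $m\to\infty$ and $B/m\to\infty$, then for each $t\le T$ the quantities*
$$\|\theta^t-\bar\theta^t\|_2,\qquad J(\theta^t)-\bar J(\bar\theta^t),\qquad \frac1m\sum_{i=1}^m\Big|\operatorname{corr}(h^\alpha_{l,i},h^*_{l,i})-K\big(\rho_l^\alpha(\bar\theta^t)\big)\Big|$$
*tend to zero in probability. The same holds if SGD starts within $o(1)$ of $\theta^0$ in operator norm.*

The proof is in Sec. 5.1. We add two remarks.

**Gradient rule.** Let $\mathcal K'_S$ replace each block $A$ by $aA+\kappa'(\tau(S'))\tau(A)I$, where $S'$ is the matching block of $S$. Starting from $\beta_D^*=V^TV^*$ and $\beta_D=V^TV$, define
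$$H_l^*=\mathcal K'_{S_l^*}(\beta_l^*),\quad H_l=\mathcal K'_{S_l}(\beta_l)-\Lambda_l,\quad \beta_{l-1}^*=\hat W_l^TH_l^*\hat W_l^*,\quad \beta_{l-1}=\hat W_l^TH_l\hat W_l.\tag{3}$$
The matrix $\Lambda_l$ comes from differentiating the normalizers. It is block diagonal with scalar blocks, chosen so that $\tau((H_lS_l-H_l^*S_l^{*T})^{\alpha\alpha})=0$. The chain rule gives
$$-\nabla_{W_l^\alpha}\bar J=\frac1{\varsigma_l^\alpha}\big(H_l^*\hat W_l^*L_{l-1}^{*T}-H_l\hat W_lL_{l-1}\big)^\alpha,\qquad -\nabla_V\bar J=V^*L_D^{*T}-VL_D.\tag{4}$$
This has the form of [1, Thm. 2], with explicit coefficients and a BatchNorm correction.

**Origin of the tools.** Linearized covariance recursions are known for deep networks with independent random weights [10]. So is the asymptotic freeness of weights and gates [11, 12]. We use the finite-rank replacement idea of [12] and the conditioning method of [13, 14]. Here they are applied to trained weights that are correlated with the teacher. That correlation produces the terms $\kappa(\rho_l^\alpha)$, which drive recovery.

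## 3 Analysis on the Dynamics

### 3.1 Luck and Small Overlap

From now on the teacher's weights are independent $N(0,1/m)$ variables. Node $i$ of each student block is a candidate for teacher node $i$.

**Assumption 1 (Luck).** *Each hidden layer has a nonempty set of* lucky *blocks, and its other blocks are* plain. *The input counts as one lucky block. Initially*
$$W_l^{\alpha\alpha'}=r_l^{\alpha\alpha'}W_l^*+s_l^\alpha G_l^{\alpha\alpha'},\qquad s_l^\alpha=\Big(1-\sum_{\alpha'}(r_l^{\alpha\alpha'})^2\Big)^{1/2}>0,$$
*where $r_l^{\alpha\alpha'}>0$ if both blocks are lucky, and $r_l^{\alpha\alpha'}=0$ otherwise. The matrices $G_l$ and the initial $V$ are independent of each other and of the teacher. Their entries are independent $N(0,1/\text{fan-in})$ variables.*

The numbers $r_l^{\alpha\alpha'}$ do not depend on $m$, but they may be arbitrarily small. Define the *winners* by
$$\alpha_0=1,\qquad \alpha_l=\arg\max_\alpha r_l^{\alpha\alpha_{l-1}}.$$

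**Assumption 2 (No ties).** *Each of these maximizers is unique.*

Relabel the blocks so that every $\alpha_l=1$, and call the other blocks *losers*. Put
$$W_1^\circ=W_1^*,\qquad W_l^\circ=(W_l^*,0,\dots,0)\ \ (l\ge2),\qquad V^\circ=(V^*,0,\dots,0).$$

As in [1], small overlap comes from a negative bias. The firing rate $\mathbb P(Z>b)$ plays the role of the overlap parameter. We need it to be a small constant, but it does not have to shrink with $m$.

### 3.2 Winner-Take-All in Multi-layer Networks

**Theorem 2 (A little luck is enough).** *Fix $D$, $k$ and numbers $r_l^{\alpha\alpha'}$ satisfying Assumptions 1 and 2. There are constants $b_0,M_0,C_0$ with the following property. For every $b\ge b_0$, $M\ge M_0$ and $\varepsilon>0$, there are $\eta,T,C_1$, independent of $m$, such that for $m\ge C_1$ and $B\ge C_1m$ the following hold with probability at least $1-\varepsilon$.*

1. *$J(\theta^T)\le\varepsilon$. In every layer, the mean correlation between a teacher node and its winner is at least $1-\varepsilon$.*
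2. *At step $T$, $\|W_l^1-W_l^\circ\|_2\le\varepsilon$ for every $l$, and $\|V-V^\circ\|_2\le\varepsilon$.*
3. *The incoming weights of the losers stay within $C_0b^{-2}\log b$ of their initial values in $\|\cdot\|_2$.*
4. *There are steps $t_1\le\dots\le t_D\le T$ such that, at step $t_j$, $W_l^1$ is within $C_0b^{-2}\log b$ of $W_l^\circ$ for $l\le j$, while $W_l$ is within that distance of its initial value for $l>j$.*

The proof is in Secs. 5.2 and 5.3. Its central quantity is
$$\chi(\rho)=\rho K'(\rho)/K(\rho).$$
The force on layer $l$ exceeds the force on layer $l+1$ by a factor of order $\chi(\rho_l)$, where $\rho_l=\max_\alpha\rho_l^\alpha$. Once $\rho_l$ is a positive constant, however small, this factor has order $b^2$.

The first layer is therefore learned before the upper layers can lose their luck. This raises $\rho_2$ from an exponentially small value to about $r_2^{11}$, and the process repeats. Within the layer being learned, the winner is pulled $e^{cb^2}$ times harder than any loser.

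**Fan-out weights.** The zero blocks of $W_l^\circ$ and $V^\circ$ show that losers are disconnected from the winners and from the output. Weights between losers stay near their initial values. These are the two behaviors predicted in [1, Sec. 3.4].

**Which luck counts.** A block can have the largest total overlap with the teacher and still lose. Only its connections to the winning block below matter. The output layer needs no luck.

**Cost.** Training uses $O(1)$ scalar labels per teacher weight. The constant depends on $D,k,r,b,M,\varepsilon$, and we have not optimized it.

### 3.3 Training without Luck

**Theorem 3.** *Let all $r_l^{\alpha\alpha'}$ be zero. Fix $D,k,b,\eta,T$ and a sufficiently large $M$. If $m\to\infty$ and $B/m\to\infty$, then $J(\theta^T)\ge(1-a^D)/2-o(1)$ in probability.*

The zero predictor has loss $1/2+o(1)$, and $a\to0$ as $b\to\infty$. So in the small-overlap regime this student learns almost nothing.

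**Lottery tickets.** The two theorems give an instance of the explanation of lottery tickets [15] proposed in [1]. Fix $r\in(0,1)$. Take a random network with hidden weights $N(0,(1-r^2)/m)$, output weights $N(0,1/m)$, and $\lceil\exp(\frac{mr^2}{2(1-r^2)})\rceil$ candidates per teacher node. Going up the layers, keep for each teacher node the candidate whose weights from the kept nodes have the largest inner product with the teacher's row.

These Gaussian maxima equal $r+o(1)$ uniformly, and selection does not affect the orthogonal components. The subnetwork thus satisfies Assumption 1 with $k=1$, up to $o(1)$ in operator norm. For large $b$ it trains to the teacher, whereas its reinitialization fails. This selection uses the teacher and exponential width, so it is only an existence statement.

## 4 Conclusion and Future Work

In wide ReLU networks with rarely firing nodes, gradient descent amplifies a faint correlation with the teacher into recovery of every layer, and disconnects the redundant nodes.

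The main remaining question is whether the luck of order $m^{-1/2}$ in an independent initialization is amplified over longer times. It is also open whether arbitrarily weak luck suffices at zero bias, with trainable BatchNorm parameters, or with few outputs. The spectral cap is used only to prove Theorem 1, and the limiting trajectories in Theorems 2 and 3 never reach it. We expect that it can be removed.

## 5 Appendix: Proofs

We use two standard facts about random matrices [16, 17].

**(F1)** Take finitely many families of deterministic matrices of bounded norm, such that $\tau$ converges on the polynomials in each family. Conjugate all families but one by independent Haar orthogonal matrices. Then the families are asymptotically free.

**(F2)** Take a monomial in independent $m\times m$ matrices with i.i.d. $N(0,1/m)$ entries and their transposes. Its normalized trace converges in probability to the number of noncrossing pairings that match each letter with its transpose.

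### 5.1 Theorem 1

Here $o(1)$ means convergence to zero in probability. Let $R_1,\dots,R_D$ be independent Haar matrices. Let $\mathcal X$ be a finite family of deterministic matrices of bounded norm, closed under transposition. By passing to subsequences, we may assume that $\tau$ converges on polynomials in $\mathcal X$.

A *program* starts from independent $N(0,I_m)$ inputs and makes finitely many steps of the forms
$$u=\sum_jX_ju_j,\qquad u=R_l^T\psi(R_lu_1,\dots,R_lu_n).$$
The $X_j$ are polynomials in $\mathcal X$. The function $\psi$ is Lipschitz and acts coordinatewise.

**Lemma 1.**

*(a) For program vectors $u_1,\dots,u_n$, the empirical law of the rows of $(R_lu_1,\dots,R_lu_n)$ converges in Wasserstein-2 distance to a deterministic law.*

*(b) Call a program* centered *if every $\psi$ has mean zero under the limit law of its arguments. Run a centered program twice, with independent inputs and the same $R$. Then the joint limit law is the product of the two laws, and $u^Tu'=o(m)$ for vectors from different runs.*

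*(c) There are independent Haar matrices $\tilde R_l$, independent of all the vectors $u$ and $R_lu$ of the program, with $\operatorname{rank}(R_l-\tilde R_l)=O(1)$.*

*Proof.* Write $u\approx v$ if $|u-v|^2=o(m)$. We reveal the $R_l$ gradually and maintain two kinds of models.

- Each program vector is $\approx\sum_jX_j\xi_j$, with independent standard Gaussian vectors $\xi_j$.
- Each vector $R_lu$ met so far is $\approx$ a coordinatewise Lipschitz function of independent standard Gaussian vectors.

Within either kind, inner products divided by $m$ converge to constants. All steps are Lipschitz, so we may replace each vector by its model before continuing.

For each $l$, keep a list of revealed pairs $(v_j,R_lv_j)$, where the $v_j/\sqrt m$ are asymptotically orthogonal with nonzero limiting lengths. Given the past, the $R_l$ are independent and uniform subject to these constraints.

To apply $R_l$ to $u$, write $u=\sum_jc_jv_j+w$ with deterministic $c_j$ and $w^Tv_j=o(m)$. Let $|w|^2/m\to c^2$. If $c=0$, discard $w$. Otherwise reveal $R_lw$ and add the pair to the list. We have $R_lw\approx c\xi$ for a new standard Gaussian $\xi$ independent of the past. Apply $R_l^T$ in the same way. This maintains the models and proves (a).

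For (b), execute one run and then the other. Inductively, the models of the second run use only its own Gaussians, and those of the second kind have mean zero. They are therefore asymptotically orthogonal to the models of the first run. The coefficients $c_j$ on first-run pairs vanish, so the construction repeats with independent Gaussians.

For (c), condition on the exact vectors. Then $R_l$ is prescribed on a subspace $U$ of bounded dimension and is otherwise uniform. Draw an independent uniform orthonormal frame of size $\dim U$. Let $O$ be an orthogonal map that sends it to a fixed orthonormal basis of $U$, and fixes all vectors orthogonal to both frames. Then $\tilde R_l=R_lO$ is conditionally Haar, and $\operatorname{rank}(O-I)\le2\dim U$. ∎

We record two consequences for a centered program with one input $x$. Each vector $u$ is $O(1)$-Lipschitz in $x$, and $|u|=O(|x|+\sqrt m)$. The Gaussian Poincaré inequality gives $\|\operatorname{Cov}_x u\|=O(1)$. Part (b) gives $|\mathbb E_xu|^2=\mathbb E_{x,x'}u^Tu'=o(m)$. Thus, for $\Delta$ independent of $x$,
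$$\|\Delta\|=O(1),\quad\|\Delta\|_2=o(1)\quad\Longrightarrow\quad\mathbb E_x|\Delta u|^2=o(m).\tag{5}$$

Next, let $f$ have at most quadratic growth and be continuous almost everywhere for the law in (a). Let $\bar f$ be its mean under that law, and $f_i$ its value on row $i$. Writing $\operatorname{Av}$ for the batch average,
$$\frac1m\sum_i|\operatorname{Av}f_i-\bar f|=o(1).\tag{6}$$
For bounded $f$, expand the mean square and apply (b) to each pair of distinct samples. The general case follows by truncation and (a). The same holds with $\mathbb E_x$ in place of $\operatorname{Av}$.

Call a centered program with one input *regular* if each $\psi$ is either $C^1$, or is $\phi$ applied to an argument with standard normal limit law.

**Lemma 2.** *For vectors $u,w$ of a regular program, there are deterministic matrices $\Gamma$ with $\|\operatorname{Av}(uw^T)-\Gamma\|_1=o(1)$.*

*Proof.* We have $\mathbb E\|\operatorname{Av}(uw^T)-\mathbb E_xuw^T\|_2^2=O(m/B)$ and $\|\mathbb E_xu\,\mathbb E_xw^T\|_1=o(1)$. It remains to treat the covariance. Gaussian interpolation gives
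$$\operatorname{Cov}_x(u,w)=\int_0^1\mathbb E_{x,\tilde x}Y_t\,dt,\qquad Y_t=\nabla u(x)\,\nabla w\big(tx+\sqrt{1-t^2}\,\tilde x\big)^T,$$
where $\tilde x$ is an independent copy of $x$.

Fix $t$. The matrix $Y_t$ is a polynomial in $\mathcal X$ and in matrices $R_l^T\Delta R_l$. Each $\Delta$ is diagonal. Its entries are a bounded, almost everywhere continuous function of the rows in Lemma 1(a), for a centered program with inputs $x,\tilde x$. Let $Y_t'$ come from a second run.

In a normalized trace involving both runs, Lemma 1(c) lets us replace $R_l$ by $\tilde R_l$ at cost $O(1/m)$, keeping the diagonal matrices fixed. By (F1), $\mathcal X$ and the $D$ algebras of conjugated diagonal matrices are asymptotically free.

By repeatedly subtracting limiting traces, write $Y_t=\bar Y_t+Z_t$. Here $\bar Y_t$ is a deterministic polynomial in $\mathcal X$. The remainder $Z_t$ is a sum of alternating products of centered elements of these algebras, each with at least one diagonal factor. Likewise $Y_t'=\bar Y_t+Z_t'$.

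By freeness, two such products are asymptotically orthogonal unless they use the same sequence of algebras. In that case their limiting inner product is the product of the limiting inner products of their factors. Centered diagonal factors from different runs are orthogonal in the limit, by Lemma 1(b). Hence
$$\mathbb E_R\|\mathbb E_{x,\tilde x}Y_t-\bar Y_t\|_2^2=\mathbb E\langle Z_t,Z_t'\rangle\to0.$$
So the variance over $R$ of the integrand tends to zero for each $t$. Dominated convergence proves the lemma with $\Gamma=\mathbb E_R\operatorname{Cov}_x(u,w)$. ∎

**Lemma 3.** *Obtain the teacher and $\bar\theta$ by applying $R$ to deterministic weights $X$ of bounded norm, whose normalizers are at least $2\nu$. Let $\theta$ be independent of the batch, with bounded operator norms and $\|\theta-\bar\theta\|_2=o(1)$. Then the claims of Theorem 1 about loss and correlations hold for $\theta,\bar\theta$, and*
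$$\|\nabla J_B(\theta)-\nabla\bar J(\bar\theta)\|_1=o(1).$$

*Proof.* **Forward program.** Treat the teacher as an extra block, and define
$$y_0=x,\qquad \zeta_l=\hat X_ly_{l-1},\qquad \bar z_l^\alpha=R_l\zeta_l^\alpha,\qquad y_l^\alpha=R_l^T\phi(\bar z_l^\alpha).$$
We claim that the Gaussian model of $y_l$ has as covariance the joint matrix of $L_l,L_l^*,L_l^{**}$ at $X$, up to $o(1)$.

Suppose this holds at layer $l-1$. The matrix $R_l$ has not yet been used. So the rows of $\bar z_l$ have a Gaussian limit $(Z^\alpha)$, whose covariances $c_{\alpha\alpha'}$ are the limiting block traces of $S_l,S_l^*,S_l^{**}$. The variables $\phi(Z^\alpha)-\sqrt aZ^\alpha$ are uncorrelated with every $Z^{\alpha'}$ and have covariances $\kappa(c_{\alpha\alpha'})$. By the construction in Lemma 1, $y_l$ is therefore modeled by $\sqrt a\,\zeta_l$ plus an independent Gaussian with covariance blocks $\kappa(c_{\alpha\alpha'})I$. This is (2). The program is regular.

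**Forward pass.** Measure arrays on the batch by their root mean square over nodes and samples. Suppose $h_{l-1}$ is within $o(1)$ of $\phi(\bar z_{l-1})$, or that $l=1$. By (5), $W_l^\alpha h_{l-1}$ is within $o(1)$ of $\varsigma_l^\alpha\bar z_l^\alpha$.

By (6), all but $o(m)$ nodes have batch mean $o(1)$ and standard deviation $\varsigma_l^\alpha+o(1)$. The remaining nodes contribute $o(1)$, by (6) and because a BN output has mean square at most one. So the BN output $z_l$ is within $o(1)$ of $\bar z_l$.

The same argument works with population statistics, for both networks. Together with (6), this proves the claims about loss and correlations. It also gives $J_B(\theta)=\bar J(\bar\theta)+o(1)$. We only used that the normalizers exceed $\nu$ by a fixed margin.

**Backward pass.** Call an array at layer $l$ *approximable* if, for every $\epsilon>0$, each of its blocks is within $\epsilon+o(1)$ of $R_lu$. Here $u$ must be a vector of a regular program that depends only on $X$ and $\epsilon$. The top signal $V^T(Vh_D-V^*h_D^*)$ is approximable, by (5).

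Given an incoming signal $v$ at a node, backpropagation forms $d=\phi'(z)v$ and then
$$g=\big(d-\operatorname{Av}d-z\operatorname{Av}(dz)\big)/\mathrm{sd},$$
where $\mathrm{sd}$ is the batch standard deviation. If the floor is active, it forms $g=(d-\operatorname{Av}d)/\nu$ instead. In both cases the linear map $d\mapsto g$ has norm at most $1/\nu$.

Let $\bar v$ approximate $v$ within $\epsilon+o(1)$. The limit law of $\bar z$ has no atom at $b$, so $d$ is within $O(\epsilon)+o(1)$ of $\bar d=\phi'(\bar z)\bar v$. By (6), $g$ is within $O(\epsilon)+o(1)$ of
$$(\bar d-c_0-c_1\bar z)/\varsigma,$$
where $c_0,c_1$ are the limiting means of $\bar d$ and $\bar d\bar z$. This is a centered, square-integrable function of $(\bar z,\bar v)$. Approximate it in $L^2$ of the limit law by a centered Lipschitz $C^1$ function. By (6), $g$ is approximable. By (5), so is the next signal $W_l^Tg$.

The gradient at layer $l$ is $\operatorname{Av}(g_lh_{l-1}^T)$. The gradient for $V$ has the same form, with the output error in place of $g_l$. We have
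$$\|\operatorname{Av}(uw^T)\|_1\le\tfrac1m(\operatorname{Av}|u|^2)^{1/2}(\operatorname{Av}|w|^2)^{1/2}.$$
Lemma 2 therefore gives deterministic matrices $\Gamma_\epsilon$, not depending on $\theta$, with
$$\|\nabla J_B(\theta)-R\cdot\Gamma_\epsilon\|_1\le\epsilon+o(1).\tag{7}$$

**Identifying the limit.** By duality, choose a deterministic direction $U$ with operator norms at most one such that
$$\langle\Gamma_\epsilon-\nabla\bar J(X),U\rangle=\|\Gamma_\epsilon-\nabla\bar J(X)\|_1.$$
For each small fixed $t$, the forward pass gives $J_B(R\cdot(X+tU))=\bar J(X+tU)+o(1)$. Choose $t_m\to0$ so slowly that the errors at $0$ and at $t_m$ are $o(t_m)$.

The difference quotient of $\bar J$ on $[0,t_m]$ is $\langle\nabla\bar J(X),U\rangle+o(1)$, by (4) and the continuity of $K'$. The difference quotient of $J_B$ is the average of its backpropagated directional derivative over this interval. That derivative is bounded in probability, uniformly on the interval. Applying (7) at a uniformly random point of the interval shows that the average is within $\epsilon+o(1)$ of $\langle\Gamma_\epsilon,U\rangle$.

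Thus $\|\Gamma_\epsilon-\nabla\bar J(X)\|_1\le\epsilon+o(1)$. Combine this with (7) and let $\epsilon\to0$. ∎

*Proof of Theorem 1.* By invariance, write the teacher and $\theta^0$ as $R\cdot X^0$, with $R$ Haar and independent of $X^0$. It suffices to treat every deterministic sequence $X^0$ that satisfies the hypotheses. Both $\nabla\bar J$ and $\Pi$ commute with hidden rotations. Hence $\bar\theta^t=R\cdot X^t$ with $X^t$ deterministic.

The map $\Pi$ is the Euclidean projection onto a convex set, so
$$\|\Pi A-\Pi A'\|_2^2\le\langle A-A',\Pi A-\Pi A'\rangle\le2M\|A-A'\|_1.$$
Lemma 3 and induction on $t$ finish the proof. ∎

### 5.2 Lemmas

We now study the flow $\dot\theta=-\nabla\bar J(\theta)$.

Constants $c,C>0$ may change from line to line and depend only on $D,k,r$. The relation $\asymp$ means equality up to such factors. We first fix a small $\delta>0$, then take $b$ large, and then take $m$ large. The symbol $\omega$ stands for a bound of the form $e^{-cb^2}$, so $b^C\omega$ is again of this form. Matrix errors are measured in operator norm.

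Fix $\gamma<1$ larger than every ratio $r_l^{\alpha1}/r_l^{11}$ with $\alpha\ge2$, and larger than every $\sqrt{1-(s_l^\alpha)^2}$.

**Lemma 4 (Kernel bounds).** *We have $\kappa\ge0$ on $[-1,1]$, $a\ge e^{-b^2}$, and $1\le\chi\le b^2$ on $(0,1]$. For $\rho$ bounded below by a positive constant,*
$$\chi(\rho)\ge cb^2,\qquad |K^{(n)}(\rho')|\le\omega K(\rho)\quad\text{for }|\rho'|\le\gamma\rho,\ n=0,1,2.$$

*Proof.* Gaussian differentiation gives
$$K'(\rho)=\frac{\mathbb P(Z>b,Z'>b)}{s^2},\qquad K''(\rho)=\frac{e^{-b^2/(1+\rho)}}{2\pi s^2\sqrt{1-\rho^2}}.\tag{8}$$
So $K$ is convex and $\kappa\ge0$. With $p=\mathbb P(Z>b)$, we have $s^2\sim2p/b^2$. Hence $K'(1)\sim b^2/2$ and $a=p^2/s^2\ge e^{-b^2}$. Since the Taylor coefficients are nonnegative, $\chi$ increases from $1$ to $K'(1)$.

For fixed $\rho>0$, the probability in (8) is $\exp(-b^2/(1+\rho)+o(b^2))$. Since $K=\rho K'/\chi$,
$$\log K(\rho)=-\frac{b^2}2\cdot\frac{1-\rho}{1+\rho}+o(b^2).$$
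Therefore $\chi(\rho)\log2\ge\log(K(\rho)/K(\rho/2))\ge cb^2$. Integrating this bound gives $K(\sqrt\gamma\rho)\le\omega K(\rho)$. Cauchy's estimates on the disk of radius $\sqrt\gamma\rho$ give the last claim. ∎

**Lemma 5 (Regularity).** *Suppose the weights are bounded and the normalizers are bounded below by a positive constant. Then all matrices in (2)–(4) are bounded by $b^C$ and are locally $b^C$-Lipschitz in operator norm, uniformly in $m$.*

*Proof.* Only the factors $K'(\rho)$ need care. Inductively, $L_{l-1},L_{l-1}^*$ and their derivatives are $b^C$-bounded and $b^C$-Lipschitz on a ball of radius $b^{-C}$. The same then holds for each block trace $\rho$ of $S_l$ or $S_l^*$.

The functions $1\pm\rho$ are nonnegative on this ball. Taylor's inequality then gives $\|d\rho\|^2\le b^C(1-\rho^2)$ on a ball of half the radius. By (8), $K''(\rho)\le b^C/\sqrt{1-\rho^2}$. So $K'(\rho)$ is $b^C$-Lipschitz, which continues the induction. ∎

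Rescale each $W_l^*$ and each initial $W_l^\alpha$ to have $\|\cdot\|_2=1$. This changes them by $o(1)$. By scale invariance, the flow preserves $\|W_l^\alpha\|_2=1$.

We work on the event that the Gaussian matrices have bounded norms, and that the finitely many traces used below are as close as needed to their limits in (F2). Its probability tends to one.

Call an $m\times m$ matrix *positive* if it is within $C\delta$ of a polynomial in the blocks of $W_l^*,V^*,G_l$ and their transposes, with degree at most $C$ and nonnegative coefficients of sum at most $C$. Call it *strongly positive* if, in addition, the coefficients of the monomials with only teacher letters sum to at least $c$.

Both classes are closed under products, transposes and averages. Adding a positive matrix preserves strong positivity. By (F2),
$$\tau(\text{positive})\ge-C\delta,\qquad\tau(\text{strongly positive})\ge c.\tag{9}$$
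For the second bound, note that every teacher monomial whose trace we take is a closed walk on the path of layers. Removing backtracks one at a time gives a noncrossing pairing, so its limit is at least one.

Call layer $l$ *locked* if $\|W_l^1-W_l^\circ\|\le b^{-D-1}$. Put $Y_l=W_l^1(0)-r_l^{11}W_l^\circ$. Let $\mathcal T_j$ be the set of hidden weights with all $\|W_l^\alpha\|_2=1$ such that:

- layers $1,\dots,j-1$ are locked;
- $W_j^1$ is within $\delta$ of $xW_j^\circ+yY_j$ for some $x\in[r_j^{11},1]$ and $y\in[0,1]$;
- every other $W_l^\alpha$ is within $\delta$ of its initial value.

Write $E=(I,0,\dots,0)^T$, with $E=I$ at the input. Put $\rho_0=1$, $\rho_l=\max_\alpha\rho_l^\alpha$ and $\ell=K(\rho_D)$.

**Lemma 6 (Bottom-up signal).** *The following hold in $\mathcal T_j$.*

*(a) $L_l$ and $L_l^{**}$ equal $I+O(\omega)$, and all normalizers equal $1+O(\omega)$. For $\alpha\ne\alpha'$, $|\tau(S_l^{\alpha\alpha'})|\le\gamma$.*

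*(b) For $l\le j$, we have $\rho_l=\rho_l^1\ge c$, $|\rho_l^\alpha|\le\gamma\rho_l$ for $\alpha\ge2$, and $L_l^*=K(\rho_l)(E+O(\omega))$. If layer $l$ is also locked, then $K(\rho_l)\ge1-2b^{-2}$.*

*(c) For every $l$ and lucky $\alpha$, $\rho_l^\alpha\asymp K(\rho_{l-1})$ and $L_l^{*\alpha}/K(\rho_l^\alpha)$ is strongly positive. For plain $\alpha$, $|\rho_l^\alpha|\le C\delta\rho_l^1$ and $L_l^{*\alpha}/K(\rho_l^1)$ is positive.*

*Proof.* Each part is an induction on $l$.

(a) We have $\tau(S_l^{\alpha\alpha'})=\langle W_l^\alpha,W_l^{\alpha'}\rangle+O(\omega)$. One of two distinct blocks is a loser, and its Gaussian part is orthogonal to the other block up to $O(\delta)$. This gives the bound $\gamma$. By Lemma 4, the off-diagonal blocks of $L_l$ are $O(\omega)$. The diagonal blocks are $I+a(S_l^{\alpha\alpha}-I)$, and $a\le\omega$. The same formula applies to the teacher.

(b) The induction hypothesis gives $\rho_l^\alpha=K(\rho_{l-1})\langle W_l^\alpha,W_l^\circ\rangle+O(\omega)$. The inner product is at least $r_l^{11}-C\delta$ for the winner, and is $r_l^{\alpha1}+O(\delta)$ for a loser. This proves the bounds on $\rho_l^\alpha$, and Lemma 4 gives the form of $L_l^*$. For a locked layer,
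$$1-K(\rho_l)\le b^2(1-\rho_l)\le b^2\big(1-K(\rho_{l-1})+b^{-2D-2}\big).$$
Iterating gives the bound $2b^{-2}$.

(c) All blocks of $L_{l-1}^*/K(\rho_{l-1})$ are positive. The block $\alpha'$ that attains $\rho_{l-1}$ is lucky and strongly positive, and $\alpha'=1$ if $l\le j$. So $W_l^{\alpha\alpha'}$ is strongly positive for every lucky $\alpha$. It follows that $S_l^{*\alpha}/K(\rho_{l-1})$ is strongly positive, and (9) gives $\rho_l^\alpha\asymp K(\rho_{l-1})$. The matrix $L_l^{*\alpha}/K(\rho_l^\alpha)$ is a convex combination of $S_l^{*\alpha}/\rho_l^\alpha$ and $I$.

For plain $\alpha$, the matrix $S_l^{*\alpha}/K(\rho_{l-1})$ is positive. Each of its monomials contains exactly one letter from $G_l$, so its trace is $O(\delta)$. Finally, $0\le\kappa(\rho_l^\alpha)\le\kappa(\rho_l^1)$ and $aK(\rho_{l-1})\le CK(\rho_l^1)$. ∎

Part (c) implies
$$K'(\rho_l)K(\rho_{l-1})\asymp\chi(\rho_l)K(\rho_l),\qquad ce^{-Db^2}\le\ell\le CK(\rho_1).\tag{10}$$

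We next simplify (4) in $\mathcal T_j$. Put $F_l=H_l^*W_l^*L_{l-1}^{*T}$ and $F=\max_l\|F_l\|$. By Lemmas 4 and 6(a), $\mathcal K'_{S_l}(\beta_l)$ is within $O(\omega\|\beta_l\|)$ of a block diagonal matrix with scalar blocks. That matrix cancels against its contribution to $\Lambda_l$. So
$$H_l=\operatorname{diag}\big(\langle F_l^\alpha,W_l^\alpha\rangle I\big)+O\big(\omega(F+\|\beta_l\|)\big).$$
Downward induction gives $\|\beta_l\|\le C(F+\|V\|^2)$. Therefore
$$\dot W_l^\alpha=F_l^\alpha-\langle F_l^\alpha,W_l^\alpha\rangle W_l^\alpha+O\big(\omega(F+\|V\|^2)\big).\tag{11}$$

While the flow stays in $\bigcup_j\mathcal T_j$, equation (4) and $L_D=I+O(\omega)$ give $\|V\|\le C$. Also $\|H_l^*\|\le C\prod_{n\ge l}K'(\rho_n)$. By (10), $F\le b^C\ell$, and hence
$$u:=\max_l\|\dot W_l\|\le b^C\ell+\omega.\tag{12}$$

**Lemma 7 (Output layer).** *Suppose the flow has stayed in $\bigcup_j\mathcal T_j$ up to time $t\ge b^3$. Then $\|V(t)\|\le b^C\ell(t)$ and*
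$$V(t)=\int_0^te^{-(t-t')}V^*L_D^*(t')^T\,dt'+O(\omega\ell(t)).$$
*For lucky $\alpha$, the number $v_\alpha=\int_0^te^{-(t-t')}K(\rho_D^\alpha(t'))\,dt'$ satisfies*
$$b^{-C}K(\rho_D^\alpha(t))\le v_\alpha\le b^C\ell(t).$$

*Proof.* Differentiating (2) and using Lemma 5 for the normalizers,
$$\|\dot S_l^*\|\le C\|\dot L_{l-1}^*\|+b^CuK(\rho_{l-1}),\qquad\|\dot L_l^*\|\le CK'(\rho_l)\|\dot S_l^*\|.$$
By (10) and induction, $\|\dot S_l^*\|\le b^Cu\rho_l$. With (12), this gives for lucky $\alpha$
$$\Big|\frac d{dt}\log K(\rho_D^\alpha)\Big|\le b^C\ell+\omega.$$
The right side is at most $b^C$, which proves the lower bound on $v_\alpha$. It is at most $1/4$ whenever $\ell$ is below a suitable negative power of $b$. Since $\ell\le1$, we obtain
$$\ell(t')\le b^Ce^{(t-t')/4}\ell(t)\qquad(t'\le t).$$

The propagator of $\dot V=-VL_D$ from $t'$ to $t$ is $e^{-(t-t')}I+O(\omega e^{-(t-t')/2})$. The remaining claims follow by variation of constants. The contribution of $V(0)$ is $O(e^{-b^3/2})$, which is $O(\omega\ell)$ by (10). ∎

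**Lemma 8 (Top-down modulation).** *Under the hypotheses of Lemma 7, suppose the current weights lie in $\mathcal T_j$. Then there are numbers $P_l$ with*
$$b^{-C}\ell^2\le P_l\le b^C,\qquad P_l\asymp\chi(\rho_l)P_{l+1}\ \ (l<D),\qquad\|\dot W_l\|\le CP_l+\omega P_1.\tag{13}$$
*For $l\le j$, the number $\lambda_l=\tau(\beta_l^{*1})K'(\rho_l)K(\rho_{l-1})$ satisfies $\lambda_l\asymp P_l$, and*
$$\dot W_l^1=\lambda_l\big(W_l^\circ-\langle W_l^\circ,W_l^1\rangle W_l^1\big)+O(\omega P_1),\qquad\dot W_l^\alpha=O(\omega P_1)\quad(\alpha\ge2).\tag{14}$$

*Proof.* Define
$$q_D=\max_{\alpha\text{ lucky}}\frac{K'(\rho_D^\alpha)v_\alpha}{K'(\rho_D)},\qquad q_{l-1}=K'(\rho_l)q_l,\qquad P_l=q_{l-1}K(\rho_{l-1}).$$
Lemma 7 gives $b^{-C}\ell\le q_D\le b^C\ell$. With (10), this proves the first two parts of (13). It also gives $\|V\|^2\le b^CP_1$.

We claim that all blocks of $H_l^*/q_{l-1}$ are positive and that some lucky block is strongly positive. If $l\le j$, that block can be taken to be the winner.

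Start at $l=D$. By Lemmas 6(c) and 7, the following hold up to an error $O(\omega\ell)$. For lucky $\alpha$, $\beta_D^{*\alpha}$ is $v_\alpha$ times a strongly positive matrix. For plain $\alpha$, it is $v_1$ times a positive matrix.

At any layer, a plain block satisfies $|\kappa'(\rho_l^\alpha)|\le C\delta\,\kappa'(\rho_l^1)$, because $\kappa'$ has nonnegative Taylor coefficients and vanishes at zero. Its scalar term in $H_l^*$ is thus absorbed in the tolerance $C\delta$. For a lucky block, $H_l^{*\alpha}/K'(\rho_l^\alpha)$ is a convex combination of $\beta_l^{*\alpha}$ and $\tau(\beta_l^{*\alpha})I$.

The claim at $l=D$ follows, with the block that attains $q_D$. If $j=D$, Lemmas 4, 6(b) and 7 show that this block is the winner.

Now assume the claim at layer $l\ge2$. By (3), the blocks of $\beta_{l-1}^*/q_{l-1}$ are positive. If $l>j$, all its lucky blocks are strongly positive. If $l\le j$, its first block is. In either case the block that attains $\rho_{l-1}$ is strongly positive. The same two observations about plain and lucky blocks give the claim at layer $l-1$.

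In particular $\|F_l\|\le CP_l\le CP_1$, so (11) completes (13). For $l\le j$, we have also shown that $\tau(\beta_l^{*1})\asymp q_l$ and $\|\beta_l^*\|\le b^Cq_l$. Lemmas 4 and 6(b) then give
$$H_l^*=K'(\rho_l)\tau(\beta_l^{*1})E+O(\omega q_{l-1}).$$
Thus $F_l^1=\lambda_lW_l^\circ+O(\omega P_l)$, and $F_l^\alpha=O(\omega P_l)$ for $\alpha\ge2$. Substituting in (11) proves (14). ∎

### 5.3 Theorem 2

*Proof.* **Initial period.** As long as the hidden weights remain within $\delta$ of their initial values, $\rho_1\le\gamma$. By (10), (12) and Lemma 4, their speed is $O(\omega)$. So up to time $t_0=b^3$ they move by only $O(\omega)$.

**One layer at a time.** Put $A=2(D+2)/\min_lr_l^{11}$. Stage $j$ runs from $t_{j-1}$ to the time $t_j$ defined by
$$\int_{t_{j-1}}^{t_j}\lambda_j\,dt=A\log b.$$
We show by induction that the flow stays in $\mathcal T_j$ during this stage, and that layer $j$ is locked at its end. The estimates below hold up to the first exit from $\mathcal T_j$, and they rule out such an exit.

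By (10) and (13), $\lambda_j\ge e^{-Cb^2}$. The length of the stage is therefore bounded independently of $m$. Also $\int P_1\,dt\le b^C$ over the stage, so the errors in (14) integrate to $O(\omega)$.

Since $\rho_j\ge c$, Lemma 4 gives $\chi(\rho_j)\ge cb^2$. Hence $P_l\le CP_j/b^2$ for every $l>j$, and those layers move by $O(b^{-2}\log b)$. By (14), the losers in layers $l\le j$ move by $O(\omega)$.

For a winner with $l\le j$, write $W_l^1=x_lW_l^\circ+Z_l$, where $\langle Z_l,W_l^\circ\rangle=0$. Then (14) becomes
$$\dot x_l=\lambda_l(1-x_l^2)+O(\omega P_1),\qquad\dot Z_l=-\lambda_lx_lZ_l+O(\omega P_1).\tag{15}$$
So $x_l$ decreases by at most $O(\omega)$, and
$$Z_l(t)=\exp\Big(-\int_{t_{l-1}}^t\lambda_lx_l\Big)Z_l(t_{l-1})+O(\omega).$$

At time $t_{j-1}$, the pair $(x_j,Z_j)$ is within $O(b^{-2}\log b)$ of $(r_j^{11},Y_j)$. The winner of layer $j$ therefore stays within $O(b^{-2}\log b)<\delta$ of the set prescribed in $\mathcal T_j$.

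From time $t_l$ on, the choice of $A$ gives $\|Z_l\|\le Cb^{-D-2}$. Since $1-x_l\le\|Z_l\|_2^2$, layer $l$ is then locked with room to spare. So no exit occurs, and the induction is complete.

Continue in $\mathcal T_D$ for a further time $\log b$. Since $P_1\le b^C$, the same estimates apply. Lemma 6 now gives $L_D^*=E+O(b^{-2})$ and $L_D=I+O(\omega)$. At the end of this period, $\|V-V^\circ\|\le C/b$.

**Exact convergence of the flow.** Let $\mathcal N$ be the set of states in $\mathcal T_D$ where all layers are locked and $\|V-V^\circ\|\le\delta$. Put
$$d_W=\max_l\|Z_l\|,\qquad d_V=\|V-V^\circ\|,\qquad d=d_W+d_V.$$
We claim that in $\mathcal N$ the errors in (14) are $O(\omega d)$, and that
$$\dot V=K(\rho_D)V^\circ-V+O(\omega d).\tag{16}$$

Call a function *negligible* if its size and its local Lipschitz constant are $O(\omega)$, among states with all $\|W_l^\alpha\|_2=1$. The constant $a$ is negligible. By Lemmas 4–6, so are $\kappa$ and $\kappa'$ evaluated at $\rho_l^\alpha$ for $\alpha\ge2$, or at $\tau(S_l^{\alpha\alpha'})$ for $\alpha\ne\alpha'$. Multiplication by any quantity in Lemma 5 preserves negligibility. So (2) and (3) show that the following are negligible:
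$$L_l-I,\quad\varsigma-1,\quad L_l^*-K(\rho_l)E,\quad H_l^*-K'(\rho_l)\tau(\beta_l^{*1})E,\quad H_l-\operatorname{diag}(\langle F_l^\alpha,W_l^\alpha\rangle I).$$
Hence the errors in (14) and (16) are negligible.

When $d=0$, all $\rho_l$ equal one and $\bar J=0$. This is a global minimum, so the gradient vanishes. The main terms of (14) and (16) vanish too, and therefore so do the errors.

Now join a point of $\mathcal N$ to the point with $d=0$ that has the same losers. Use normalized segments for the winners and a segment for $V$. This path has length $O(d)$. Along it the winners stay within $Cb^{-D-1}$ of their targets, so the proof of the bounds by $\gamma$ in Lemma 6 still applies. This proves the claim.

In $\mathcal N$ we have $\tau(\beta_D^{*1})\ge1/2$, $K'(\rho_l)\ge cb^2$, and
$$\tau(\beta_{l-1}^{*1})=K'(\rho_l)\tau(\beta_l^{*1})x_l+O(\omega).$$
So $\lambda_lx_l\ge2$ for every $l$. Lemma 5 gives $1-K(\rho_D)\le b^Cd_W$. By (15) with the improved errors, and by (16), the upper right derivatives satisfy
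$$\dot d_W\le-2d_W+\omega d,\qquad\dot d_V\le-d_V+b^{C_2}d_W+\omega d$$
for a constant $C_2$. Thus $\Phi=d_V+b^{C_2}d_W$ satisfies $\dot\Phi\le-\Phi/2$ while the flow is in $\mathcal N$.

All errors therefore integrate to $O(\omega)$. The losers move by $O(\omega)$, and $d_W$ remains $O(b^{-D-2})$. By (16) and Lemma 6(b), $d_V$ remains $O(1/b)$. So the flow never leaves $\mathcal N$, and $d\to0$ exponentially, uniformly in $m$. It follows that $\bar J\to0$ and $K(\rho_l)\to1$.

**Return to SGD.** The flow satisfies all four conclusions, with room to spare, at a time independent of $m$. Its weights are bounded by a constant independent of $b$, and we take $M_0$ larger than this constant. Its normalizers are $1+O(\omega)$.

By Lemma 5, gradient descent on $\bar J$ with a small constant step follows the flow to any desired accuracy over this time, uniformly in $m$. Undoing the initial rescaling costs $o(1)$. The cap is inactive and the normalizers exceed $2\nu$. So Theorem 1 transfers the conclusions to SGD, with probability tending to one whenever $m\to\infty$ and $B/m\to\infty$.

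If no $C_1$ existed, there would be such a sequence along which the failure probability exceeds $\varepsilon$. This is a contradiction. ∎

### 5.4 Theorem 3

*Proof.* Define $J^\flat$ like $\bar J$, but delete the terms $\kappa(\tau(\cdot))I$ from every block of $L_l^*$ and from every off-diagonal block of $L_l$. Consider uncapped gradient descent on $J^\flat$.

In this recursion $L_l\succeq(1-a)I$. By scale invariance, the gradient with respect to $W_l^\alpha$ is orthogonal to $W_l^\alpha$, so $\|W_l^\alpha\|_2$ never decreases. All normalizers are therefore at least $\sqrt{1-a}-o(1)>2\nu$. The gradient is then bounded in terms of the operator norms of the weights. So the first $T$ iterates have bounded norms, and we take $M$ larger than this bound.

Both $J^\flat$ and the initial law are invariant under rotating a single hidden student block while keeping the teacher fixed. The law of each iterate has the same invariance. Each trace in a deleted term is thus distributed as $\tau(OA)$, with $O$ Haar and independent of a bounded matrix $A$. It tends to zero.

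Since $\kappa(0)=\kappa'(0)=0$, the values and gradients of $J^\flat$ and $\bar J$ agree up to $o(1)$ at these iterates. By uniform continuity of (4), the two descents stay within $o(1)$ of each other for $T$ steps. Theorem 1 applies.

Finally, put $Q=\hat W_D^*\cdots\hat W_1^*$. Unrolling the recursion writes the joint matrix for $J^\flat$ as $a^D$ times a Gram matrix, plus a positive semidefinite matrix with no student-teacher blocks. The teacher block of the latter is $L_D^{**}-a^DQQ^T$. Hence
$$J^\flat\ge\tfrac12\tau\big(V^*(L_D^{**}-a^DQQ^T)V^{*T}\big).$$
We have $\tau(L_l^{**})=1$, and each teacher matrix is independent of those below it. So the teacher's normalizers and $\tau(QQ^T)$ tend to one, and the right side tends to $(1-a^D)/2$. ∎
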